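\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Proj}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill$\Box$\par}

\begin{document}

\title{Bearing-based and Bearing-only Formation with Velocity-Free Rejection of an Unknown Number of Sinusoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leader-follower formation tracking for double integrators of unknown masses, with a localizable target formation and an undirected sensing graph. The disturbances and the leaders' accelerations are trigonometric polynomials whose amplitudes, phases, frequencies and number of terms are unknown. Each follower measures either projected relative positions or, if the target only translates, just bearings. It has no velocity measurement, no communication and no global information. Given an upper bound on the number of frequencies, a smooth time-invariant law achieves global asymptotic tracking with bounded inputs and controller states. Without such a bound, the same is true if each follower enlarges its internal model by a local rule, which acts only finitely often. No locally Lipschitz time-invariant controller of fixed dimension can do this. The tracking results extend to directed graphs whose cycles consist of bidirectional edges.
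\end{abstract}

\section{Introduction}

Bearing constraints fix the shape of a formation and leave its position and size to the leaders. The formations that are determined in this way were characterized in \cite{ZZ16}. Control laws for translating and scaling them were given in \cite{ZZ17}.

For double integrators, constant disturbances were rejected in \cite{ZZ17}, and disturbances with a known bound were rejected by discontinuous control in \cite{Trinh21}. Cheng and Huang \cite[Theorem~2]{CH} obtained a smooth law that rejects trigonometric polynomials with unknown amplitudes and frequencies. In their theorem, each follower measures relative positions, relative velocities and its own velocity. It knows its mass and the number of frequencies, and one gain must exceed a threshold that depends on the whole network. The leaders move at constant velocity. They also name disturbance rejection with bearing-only measurements as an unsolved problem.

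Bearing-only tracking of constant-velocity leaders by double integrators was achieved in \cite{ZLD} using bearing rates. Disturbances with unknown bounds have been rejected for single integrators by variable-structure laws \cite{VS23,Trinh26}. For accelerating leaders, the recent laws of \cite{Song,Margin} use bearing rates and bring the position error to a neighborhood of zero, locally in \cite{Song} and globally in \cite{Margin}.

An unknown number of frequencies has mainly been treated for a single plant. Exact regulation in \cite{IMP,HH} requires a model whose dimension is large enough. Li and Weiss \cite{LW} need no such bound, but they assume a known linear plant and a known frequency band. The designs in \cite{CH,HH,LW} all use the plant model to extract a filtered copy of the disturbance that does not depend on the control. This step is not available to a follower that has only relative measurements, since these also contain the effect of its neighbors' unknown inputs.

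In this paper, we strengthen \cite[Theorem~2]{CH} in four ways.
\begin{enumerate}
\item No bound on the number of frequencies is needed, provided that the controller order may increase finitely many times (Theorem~\ref{th2}). A fixed order is impossible in the sense of Proposition~\ref{pr1}. If a bound is known, a smooth law of fixed order suffices (Theorem~\ref{th1}).
\item No absolute or relative velocity is measured. When the target only translates, bearings alone suffice, without their rates. This solves the bearing-only problem raised in \cite{CH} for the disturbances considered there.
\item There is no gain condition, and the masses are unknown.
\item The leaders may have unknown trigonometric-polynomial accelerations, and edges that lie on no directed cycle may be one-way (Theorem~\ref{th3}).
\end{enumerate}
To our knowledge, global exact tracking with this information is new for both types of measurement, even when the number of frequencies is known. We do not cover the Euler--Lagrange agents of \cite{Song}. For arbitrary bounded disturbances we obtain only convergence in time average (Remark~\ref{remavg}).

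The design uses several classical ideas. These are the adaptive canonical internal model \cite{Nik,SIM}, the treatment of relative degree two by differentiating a filtered control \cite{NV}, and the tuning of gains and controllers by a monotone integral of the error \cite{Ilch,Mar}. The bearing potential and its lower bound come from \cite{ZLD}. Order adaptation also appears in \cite{LW}, with a filter cascade, and in distributed integral control \cite{Chen}. The new steps are a global energy estimate that tolerates both bounded measurements and internal models that are too small (Lemma~\ref{lem3}), and a proof that no follower stops enlarging its model too early, whatever the orders of the others (Lemma~\ref{lem4} and Theorem~\ref{th2}).

Section~\ref{sec2} states the problem, Section~\ref{sec3} contains the results and proofs, and Section~\ref{sec4} concludes.

\medskip
\noindent{\em Notation.} We write $|\cdot|$ for the Euclidean norm, $\mathrm{col}(\cdot)$ for stacking, and $\partial\Phi$ for the subdifferential of a convex function. Integrals without a differential are over time. For $s\ge0$, let $h(s)=s^2/(1+s)$. This function is increasing and convex, and $s\le1+h(s)$.

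\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Preliminaries}

Finitely many point agents move in $\RR^d$, $d\ge2$, and share a common orientation. They are divided into leaders and followers. Follower $i$ obeys
\begin{equation}\label{plant}
\dot p_i=v_i,\qquad m_i\dot v_i=u_i+d_i,
\end{equation}
where $m_i>0$ is unknown, $u_i$ is the input and $d_i$ is the disturbance. It senses a set $\NN_i$ of other agents. The sensing graph is undirected except in Theorem~\ref{th3}. Put $p_{ij}=p_i-p_j$ and $g_{ij}=p_{ij}/|p_{ij}|$.

The target formation is a $C^2$ trajectory $p^*(t)$ such that, on each edge, $p^*_{ij}(t)$ is a positive multiple of a constant unit vector $g^*_{ij}$. The leaders satisfy $p_j=p_j^*$. Let
\[
\Proj_{ij}=I_d-g^*_{ij}g^{*T}_{ij},\quad x_i=p_i-p_i^*,\quad x_{ij}=x_i-x_j,
\]
and let $x$ stack the followers' errors $x_i$. Other symbols without an agent index are stacked in the same way. The follower part $B_{ff}$ of the bearing Laplacian has diagonal blocks $\sum_{j\in\NN_i}\Proj_{ij}$. Its off-diagonal block $(i,j)$ is $-\Proj_{ij}$ if $j\in\NN_i$ and zero otherwise.

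All followers use the same one of two measurements:
\begin{align}
y_i&=\sum_{j\in\NN_i}\Proj_{ij}p_{ij},\tag{P}\\
y_i&=\sum_{j\in\NN_i}(g_{ij}-g^*_{ij}).\tag{B}
\end{align}
Measurement (P) is one of the signals used in \cite{CH}, while (B) needs only bearings. In case (B), if $p_i=p_j$, we let $g_{ij}=-g_{ji}$ be any vector of the closed unit ball. Our results hold for all solutions of the resulting differential inclusion. They therefore apply, in particular, under the no-collision assumption of \cite{CH,ZLD}.

\subsection{Problem Formulation}

By \eqref{plant},
\begin{equation}\label{err}
m_i\ddot x_i=u_i+w_i,\qquad w_i=d_i-m_i\ddot p_i^*.
\end{equation}

\begin{Problem}\label{prob}
For each follower, find a dynamic control law driven by $y_i$ alone with the following property. From every initial state, every maximal solution is defined on $[0,\infty)$, the inputs and controller states are bounded, and $x(t)\to0$ and $\dot x(t)\to0$.
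\end{Problem}

\begin{Assumption}\label{a1}
The target is localizable, that is, $\det B_{ff}\ne0$.
\end{Assumption}

\begin{Assumption}\label{a2}
In case (B), the target only translates, that is, the vectors $p^*_{ij}$ are constant.
\end{Assumption}

\begin{Assumption}\label{a3}
Each $w_i$ is a real trigonometric polynomial:
\[
w_i(t)=\sum_{\lambda\in\Lambda_i}c_{i\lambda}e^{\lambda t},\qquad c_{i\lambda}\in\mathbb C^d\setminus\{0\},
\]
where $\Lambda_i=-\Lambda_i$ is a set of $\nu_i<\infty$ points of the imaginary axis.
\end{Assumption}

\begin{Remark}
Under Assumption~\ref{a1}, the equations $\sum_{j\in\NN_i}\Proj_{ij}p^*_{ij}=0$ make each $p_i^*$ a fixed linear function of the leaders' positions. Hence Assumption~\ref{a3} holds if the disturbances and the leaders' accelerations are trigonometric polynomials. If $w_i$ has at most $r_i$ positive frequencies, then $\nu_i\le2r_i+1$. The setting of \cite{CH} is $m_i=1$ and $\ddot p^*=0$. In case (P), the target may also change its scale.
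\end{Remark}

The next lemma lets us treat (P) and (B) together.

\begin{Lemma}\label{lem1}
Under Assumptions~\ref{a1} and~\ref{a2}, there are a finite convex function $\Phi$ with $\Phi(0)=0$ and constants $\mu,L>0$ such that $y\in\partial\Phi(x)$ and
\begin{equation}\label{pot}
|y|\le L|x|,\qquad y^Tx\ge\Phi(x)\ge\mu h(|x|).
\end{equation}
Along an absolutely continuous $x(t)$, we have $\frac{d}{dt}\Phi(x)=y^T\dot x$ almost everywhere.
\end{Lemma}

\begin{Proof}
Let $\Phi=\sum\phi_{ij}$, summed over the unordered pairs of neighbors that contain a follower, where
\[
\phi_{ij}=\begin{cases}\frac12|\Proj_{ij}x_{ij}|^2&\text{in case (P)},\\
|p_{ij}|-g_{ij}^{*T}p_{ij}&\text{in case (B)},\end{cases}
\]
and $p_{ij}=p^*_{ij}+x_{ij}$. Each $\phi_{ij}$ is convex in $x$ and vanishes at $x=0$. Adding their subgradients gives $y\in\partial\Phi(x)$, and hence $y^Tx\ge\Phi(x)$.

The form $\sum|\Proj_{ij}x_{ij}|^2=x^TB_{ff}x$ is positive definite. This proves \eqref{pot} in case (P), where $y=B_{ff}x$. In case (B),
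\[
|\Proj_{ij}x_{ij}|^2=|p_{ij}|^2-(g_{ij}^{*T}p_{ij})^2\le2(|p^*_{ij}|+2|x|)\phi_{ij},
\]
which gives the lower bound on $\Phi$. Moreover,
\[
|p^*_{ij}|(g_{ij}-g^*_{ij})=(|p^*_{ij}|-|p_{ij}|)g_{ij}+x_{ij}
\]
has norm at most $2|x_{ij}|$, even if $p_{ij}=0$. This gives the bound on $y$.

Finally, $s\mapsto\Phi(x(s))-y(t)^Tx(s)$ has a minimum at $s=t$. So its derivative vanishes there whenever $x$ and $\Phi(x)$ are differentiable at $t$.
\end{Proof}

\section{Main Results}\label{sec3}

We first give the control law. We then analyze it when upper bounds on the $\nu_i$ are known, and when they are not.

\subsection{A nested internal model}

Fix any $\gamma>0$ and let $\Psi(\sigma)=e^{\gamma\sigma^2}$. Follower $i$ has an integer $q_i\ge0$, called its order. Its controller states are $\eta_{i1},\dots,\eta_{i,q_i+1},z_i\in\RR^d$, $\hat\theta_i\in\RR^{q_i}$ and $\tau_i\in\RR$. Define
\begin{align}
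\sigma_i&=\tau_i+\tfrac12|z_i|^2,\notag\\
\eta_{i0}&=-2\eta_{i1}-\sum_{k=1}^{q_i}\hat\theta_{ik}\eta_{i,k+1}-\Psi'(\sigma_i)z_i.\label{eta0}
\end{align}
The control law is
\begin{subequations}\label{law}
\begin{align}
u_i&=-2\eta_{i0}-\sum_{k=1}^{q_i}\big(\hat\theta_{ik}\eta_{ik}+\eta_{i,k+1}\eta_{i,k+1}^Ty_i\big)\notag\\
&\quad-\Psi'(\sigma_i)y_i-\Psi''(\sigma_i)z_iz_i^Ty_i,\\
\dot\eta_{ik}&=-\eta_{ik}+\eta_{i,k-1},\qquad 1\le k\le q_i+1,\\
\dot{\hat\theta}_{ik}&=\eta_{i,k+1}^Ty_i,\qquad 1\le k\le q_i,\\
\dot z_i&=-z_i+y_i,\qquad \dot\tau_i=|z_i|^2.
\end{align}
\end{subequations}
The orders are either constant or given by the local rule
\begin{equation}\label{rule}
q_i(t)=q_i(0)+\lfloor\tau_i(t)-\tau_i(0)\rfloor.
\end{equation}
When $q_i$ increases to $q$, the new states $\hat\theta_{iq}$ and $\eta_{i,q+1}$ start at zero and the others keep their values. An increase thus causes no jump in $\eta_{i0}$ or $u_i$. Direct differentiation gives, almost everywhere,
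\begin{equation}\label{basic}
\dot\sigma_i=z_i^Ty_i,\qquad \dot\eta_{i0}=-\eta_{i0}+u_i.
\end{equation}

For fixed orders, \eqref{law} is smooth and affine in $y_i$. The right-hand side of \eqref{err}, \eqref{law} is therefore upper semicontinuous in the state, with nonempty compact convex values. Time enters only through the additive term $w$. For bounded measurable $w$, such an inclusion has a solution from every state, and a solution that is bounded on a finite interval can be continued \cite[\S7]{Fil}.

From now on we consider a maximal solution, defined on $[0,T)$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the solution and on a chosen starting time $t_0$, but not on any other time variable.

Extend $w_i$ to negative times, by its formula under Assumption~\ref{a3} and by zero otherwise. Let $w_{i,-1}=w_i$ and
\[
w_{ik}(t)=\int_{-\infty}^te^{-(t-s)}w_{i,k-1}(s)\,ds,\qquad k\ge0.
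\]
These functions are bounded and have bounded derivatives. Introduce the coordinates
\begin{equation}\label{xi}
\begin{aligned}
\xi_{i0}&=(\eta_{i0}+w_{i0})/m_i-\dot x_i+x_i,\\
\xi_{i1}&=(\eta_{i1}+w_{i1})/m_i-x_i,\\
\xi_{ik}&=(\eta_{ik}+w_{ik})/m_i,\qquad 2\le k\le q_i+1.
\end{aligned}
\end{equation}
By \eqref{err} and \eqref{basic},
\begin{equation}\label{xidot}
\begin{aligned}
\dot\xi_{i0}&=-\xi_{i0}+x_i,\\
\dot\xi_{ik}&=-\xi_{ik}+\xi_{i,k-1}+b_kx_i,\qquad k\ge1,
\end{aligned}
\end{equation}
where $b_1=-2$, $b_2=1$ and $b_k=0$ for $k\ge3$. For $\theta\in\RR^{q_i}$, let
\begin{align*}
f_i^\theta&=\xi_{i0}+2\xi_{i1}+\textstyle\sum_k\theta_k\xi_{i,k+1},\\
\delta_i^\theta&=w_{i0}+2w_{i1}+\textstyle\sum_k\theta_kw_{i,k+1}.
\end{align*}
Appending zeros to $\theta$ changes neither expression. Substituting \eqref{xi} into \eqref{eta0} yields, for every $\theta$,
\begin{multline}\label{main}
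m_i(\dot x_i+x_i+f_i^\theta)\\
=\delta_i^\theta-\sum_{k=1}^{q_i}(\hat\theta_{ik}-\theta_k)\eta_{i,k+1}-\Psi'(\sigma_i)z_i.
\end{multline}

One positive scalar function bounds all the filters. Let
\begin{equation}\label{rho}
\dot\varrho=\tfrac12(|x|-\varrho),\qquad\varrho(0)=1.
\end{equation}
The linear systems for $\xi_{ik}$ and $z_i$ have all eigenvalues at $-1$, and their inputs are bounded by $C|x|$. Variation of constants gives, for each $t_0\in[0,T)$,
\begin{equation}\label{maj}
|\xi_{ik}|+|z_i|\le C\varrho\ \text{ on }[t_0,T),\quad 0\le k\le q_i(t_0)+1.
\end{equation}
Since $h$ is convex, $\frac{d}{dt}h(\varrho)\le\frac12(h(|x|)-h(\varrho))$. Thus
\begin{equation}\label{hrho}
2h(\varrho(t))+\int_{t_0}^th(\varrho)\le C+\int_{t_0}^th(|x|).
\end{equation}

Under Assumption~\ref{a3}, for $\theta\in\RR^q$,
\begin{equation}\label{delta}
\delta_i^\theta(t)=\sum_{\lambda\in\Lambda_i}\frac{\pi_q(\lambda;\theta)}{(\lambda+1)^{q+2}}\,c_{i\lambda}e^{\lambda t},
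\end{equation}
where
\[
\pi_q(s;\theta)=(s+3)(s+1)^q+\sum_{k=1}^q\theta_k(s+1)^{q-k}.
\]

\begin{Lemma}\label{lem2}
Let Assumption~\ref{a3} hold.

(a) If $q\ge\nu_i$, then $\delta_i^\theta\equiv0$ for some $\theta\in\RR^q$.

(b) If $q<\nu_i$, there is $c>0$ such that, for all $\theta\in\RR^q$,
\[
\max_{\lambda\in\Lambda_i}|\pi_q(\lambda;\theta)|\ge c(1+|\theta|).
\]
\end{Lemma}

\begin{Proof}
The polynomial $\chi_i(s)=\prod_{\lambda\in\Lambda_i}(s-\lambda)$ is real, and its roots sum to zero. As $\theta$ varies, $\pi_q$ runs through all real polynomials with leading terms $s^{q+1}+(q+3)s^q$. For (a), take $\pi_q=(s+q+3)s^{q-\nu_i}\chi_i$.

For (b), suppose that
\[
\alpha(s+3)(s+1)^q+\textstyle\sum_k\theta_k(s+1)^{q-k}
\]
vanishes on $\Lambda_i$, which has at least $q+1$ points. If $\alpha\ne0$, this polynomial equals $\alpha\chi_i$. That is impossible, since its roots sum to $-(q+3)$. So $\alpha=0$, the degree is below $q$, and $\theta=0$. The linear map from $(\alpha,\theta)$ to the values on $\Lambda_i$ is therefore injective, and hence bounded below. Setting $\alpha=1$ proves (b).
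\end{Proof}

\subsection{An upper bound on the number of frequencies is known}

The following estimate is the core of the paper. Its first part requires no model of the disturbance.

\begin{Lemma}\label{lem3}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $w$ be bounded and measurable, and let the orders be constant or given by \eqref{rule}.

(a) We have $T=\infty$ and $\int_0^th(|x|)\le C(1+t^{2/3})$.

(b) Suppose also that Assumption~\ref{a3} holds and that, at some time $t_0$, $q_i(t_0)\ge\nu_i$ for all $i$. Then $\int_0^\infty h(|x|)<\infty$, and $x$, $\dot x$, $u$, the orders and the controller states are bounded.
\end{Lemma}

\begin{Proof}
For (a), set $t_0=0$, $\theta_i=0$ and $\beta=1$. For (b), choose $\theta_i\in\RR^{q_i(t_0)}$ by Lemma~\ref{lem2}(a) and set $\beta=0$. Append a zero to $\theta_i$ whenever $q_i$ increases. Let $F_i=f_i^{\theta_i}-\delta_i^{\theta_i}/m_i$. It involves only states that exist at time $t_0$. So \eqref{xidot} and \eqref{maj} give, on $[t_0,T)$,
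\[
|F|\le C(\varrho+\beta),\qquad|\dot F|\le C(|x|+\varrho+\beta).
\]

{\em Step 1: Energy balance.} Define
\[
V=\Phi(x)+\sum_i\frac1{m_i}\Big(\frac12|\hat\theta_i-\theta_i|^2+\Psi(\sigma_i)\Big).
\]
This function does not jump when an order increases. By Lemma~\ref{lem1}, \eqref{basic} and \eqref{main}, almost everywhere,
\[
\dot V=y^T\dot x-y^T(\dot x+x+F)\le-\mu h(|x|)-y^TF.
\]
Since $y=\dot z+z$, we have $y^TF=\frac{d}{dt}(z^TF)+z^T(F-\dot F)$. Integration gives
\begin{multline}\label{e1}
V(t)+\mu\int_{t_0}^th(|x|)\le C+C|z(t)|(1+\varrho(t))\\
+C\int_{t_0}^t|z|(|x|+\varrho+\beta).
\end{multline}

{\em Step 2: A bound in terms of the gains.} Fix $t_1\in(t_0,T)$ and let
\[
S=1+\max_i\max_{[t_0,t_1]}|\sigma_i|.
\]
No constant below depends on $t_1$ or $S$. The identity $\frac12|z_i(t)|^2+\int_{t_0}^t|z_i|^2=\sigma_i(t)-\tau_i(t_0)$ shows that
\begin{equation}\label{zS}
|z(t)|^2+\int_{t_0}^t|z|^2\le CS,\qquad t\in[t_0,t_1].
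\end{equation}
In particular, $\int_{t_0}^{t}|z|\le C\sqrt{St_1}$. As $s=\sqrt{h(s)}\sqrt{1+s}$, Young's inequality gives
\[
C|z|s\le\frac\mu4h(s)+\frac{C^2}{\mu}|z|^2(1+s).
\]
Apply this in the last integral of \eqref{e1} with $s=|x|$ and with $s=\varrho$, and use \eqref{hrho}. On $[t_0,t_1]$ we obtain
\begin{equation}\label{e2}
V(t)+\frac\mu2\int_{t_0}^th(|x|)\le C\big(E(t)+|z(t)|R(t)\big),
\end{equation}
where $R=1+\varrho$ and
\[
E(t)=1+\beta\sqrt{St_1}+\int_{t_0}^t|z|^2(|x|+R).
\]
It follows that $1+|x|\le2+V/\mu\le C(E+|z|R)$. Insert this into $\dot R=\frac12(1+|x|-R)$ and into $\dot E=|z|^2(|x|+R)$. Using $C|z|\le\frac14+C^2|z|^2$ in the first and \eqref{zS} in the second, we find a constant $C_1$ such that
\begin{align*}
\dot R&\le-\tfrac14R+C_1E+C_1|z|^2R,\\
\dot E&\le C_1\sqrt S\,|z|^2(E+R).
\end{align*}
Let $Y=\max\{R,4C_1E\}$. At almost every time, either $R\ge4C_1E$ and $\dot Y=\dot R$, or $\dot Y=4C_1\dot E$. In both cases $\dot Y\le C\sqrt S|z|^2Y$. By Gronwall's inequality and \eqref{zS},
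\[
Y\le C(1+\beta\sqrt{St_1})\,e^{CS^{3/2}}\quad\text{on }[t_0,t_1].
\]
Let $W$ be the maximum over $[t_0,t_1]$ of the left side of \eqref{e2}. The right side of \eqref{e2} is at most $C\sqrt S\,Y$, so
\begin{equation}\label{e3}
W\le C(1+\beta\sqrt{t_1})\,Se^{CS^{3/2}}.
\end{equation}

{\em Step 3: Elimination of $S$.} All terms of $V$ are nonnegative, so $W\ge e^{\gamma(S-1)^2}/\max_im_i$. Since $(S-1)^2$ grows faster than $S^{3/2}$, the factor $Se^{CS^{3/2}}$ in \eqref{e3} is at most a constant times $W^{1/4}$. Hence $W^{3/4}\le C(1+\beta\sqrt{t_1})$. As $t_1$ was arbitrary,
\begin{equation}\label{e4}
V(t)+\frac\mu2\int_{t_0}^th(|x|)\le C(1+\beta t^{2/3})\quad\text{on }[t_0,T).
\end{equation}

{\em Step 4: The remaining states.} Suppose that $T<\infty$ or $\beta=0$. Then $V$ is bounded, and so are $x$, $\varrho$, $\hat\theta_i$ and $\sigma_i$. By \eqref{zS}, $z_i$ and $\tau_i$ are bounded, so the orders increase only finitely often. Applying \eqref{maj} after the last increase bounds every $\xi_{ik}$. Now \eqref{xi} bounds $\eta_{ik}$ for $k\ge1$, and \eqref{eta0} bounds $\eta_{i0}$. The definition of $\xi_{i0}$ then bounds $\dot x_i$, and \eqref{law} bounds $u_i$.

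If $T$ were finite, the solution could therefore be continued. So $T=\infty$, and both parts follow from these bounds and \eqref{e4}.
\end{Proof}

\begin{Theorem}\label{th1}
Let Assumptions~\ref{a1} to~\ref{a3} hold, with measurement (P) or (B). For any $\gamma>0$ and any constant orders $q_i\ge\nu_i$, the smooth time-invariant law \eqref{law} solves Problem~\ref{prob}. Moreover, $u_i+w_i\to0$.
\end{Theorem}

\begin{Proof}
By Lemma~\ref{lem3}(b), $h(|x|)$ is integrable and uniformly continuous. Barbalat's lemma gives $x\to0$. By \eqref{err}, $\ddot x$ is bounded, so the same lemma gives $\dot x\to0$. Near $x=0$, $y$ is a smooth function of $x$ in both cases. Thus $\dot u$ is bounded for large $t$, and $\ddot x$ is eventually uniformly continuous. A third application gives $u_i+w_i=m_i\ddot x_i\to0$.
\end{Proof}

\begin{Remark}
With (P) and $q_i=2r_i+1$, the law \eqref{law} belongs to the class of control laws admitted in \cite{CH}. In case (P) one may also take $\Psi(\sigma)=\sigma^2$, which makes the law polynomial. Indeed, \eqref{pot} and \eqref{hrho} then hold with $h(s)=s^2$. So \eqref{e1} and Young's inequality give $W\le C(S+\beta\sqrt{St_1})$ directly. Together with $S^2\le C(1+W)$, this yields \eqref{e4}.
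\end{Remark}

\begin{Remark}\label{remavg}
Under Assumptions~\ref{a1} and~\ref{a2}, Lemma~\ref{lem3}(a) and Jensen's inequality give $t^{-1}\int_0^t|x|=O(t^{-1/6})$ for every bounded measurable $w$. We do not claim that the controller states stay bounded in this generality.
\end{Remark}

\subsection{No bound on the number of frequencies is known}

Under rule \eqref{rule}, one follower might conceivably stop at too small an order while the orders of others grow forever. The next lemma excludes this. It concerns one follower and assumes nothing about the gains or orders of the rest.

\begin{Lemma}\label{lem4}
Let Assumptions~\ref{a1} to~\ref{a3} hold. Suppose that $\tau_i$ is bounded and that $q_i=q$ on $[t_0,\infty)$. Then
\[
|\pi_q(\lambda;\hat\theta_i(t))|\le C(1+|\hat\theta_i(t)|)\,\varrho(t+1)
\]
for all $\lambda\in\Lambda_i$ and all $t\ge t_0$ with $\varrho(t+1)\le1$.
\end{Lemma}

\begin{Proof}
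Put $J=[t,t+1]$, $\varepsilon=\varrho(t+1)\le1$ and $\theta=\hat\theta_i(t)$. By \eqref{rho},
\[
\max_J\varrho+\int_J|x|\le C\varepsilon.
\]
By \eqref{maj}, $|\xi_{ik}|+|z_i|\le C\varepsilon$ on $J$. Thus $\sigma_i$ and the $\eta_{ik}$ with $k\ge2$ are bounded on $J$, uniformly in $t$. The update law and $|y|\le L|x|$ then give $|\hat\theta_i-\theta|\le C\varepsilon$ on $J$. With this constant vector $\theta$, identity \eqref{main} implies
\begin{equation}\label{win}
\int_J|\delta_i^\theta-m_i\dot x_i|\le C(1+|\theta|)\varepsilon.
\end{equation}

The functions $e^{\lambda's}$, $\lambda'\in\Lambda_i$, are linearly independent on $(0,1)$. So there is a complex-valued $\varphi\in C_c^\infty(0,1)$, independent of $t$, such that $\int_0^1\varphi(s)e^{\lambda's}ds$ equals $1$ for $\lambda'=\lambda$ and $0$ for the other $\lambda'\in\Lambda_i$. By \eqref{delta},
\[
\Big|\int_J\varphi(s-t)\delta_i^\theta(s)\,ds\Big|=\frac{|\pi_q(\lambda;\theta)|\,|c_{i\lambda}|}{|\lambda+1|^{q+2}}.
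\]
Integration by parts gives $|\int_J\varphi(s-t)\dot x_i(s)\,ds|\le C\varepsilon$. Since $c_{i\lambda}\neq0$, the claim follows from \eqref{win}.
\end{Proof}

We can now prove the main result.

\begin{Theorem}\label{th2}
Let Assumptions~\ref{a1} to~\ref{a3} hold, with measurement (P) or (B). For any $\gamma>0$ and any initial orders $q_i(0)\ge0$, the law \eqref{law} with rule \eqref{rule} solves Problem~\ref{prob}, and $u_i+w_i\to0$. Each order changes only finitely many times, and its final value is at least $\nu_i$.
\end{Theorem}

\begin{Proof}
By Lemma~\ref{lem3}(a) and \eqref{hrho}, the solution is defined on $[0,\infty)$ and
\begin{equation}\label{sub}
\int_0^th(\varrho)\le C(1+t^{2/3}).
\end{equation}
Suppose that some follower has $q_i(t)<\nu_i$ for all $t$. By \eqref{rule}, $\tau_i$ is bounded and $q_i$ is eventually constant. For large $t$, Lemmas~\ref{lem2}(b) and~\ref{lem4} show that either $\varrho(t+1)>1$ or
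\[
c(1+|\hat\theta_i(t)|)\le C(1+|\hat\theta_i(t)|)\,\varrho(t+1).
\]
Thus $\varrho$ is eventually at least $\min\{1,c/C\}$, which contradicts \eqref{sub}.

The orders are nondecreasing, so at some time $q_i\ge\nu_i$ for all $i$. By Lemma~\ref{lem3}(b), they are bounded and hence eventually constant. Theorem~\ref{th1} applies from then on.
\end{Proof}

The controller has dimension $(q_i+2)d+q_i+1$. The next result shows that no fixed dimension can serve for all numbers of frequencies, even with full state information. It is a form of the internal model principle, and its limit-set argument follows \cite{BI}.

\begin{Proposition}\label{pr1}
Let $p^*$ be constant. Let follower $i$ use
\[
\dot\zeta=G(\zeta,p,v),\qquad u_i=H(\zeta,p,v),\qquad\zeta\in\RR^{n_c},
\]
where $p,v$ stack the states of all agents and $G,H$ are locally Lipschitz near $\RR^{n_c}\times\{(p^*,0)\}$. Suppose that, for each trigonometric polynomial $d_i$ with frequencies in $\{0,1,\dots,r\}$, some solution has $\zeta$ bounded and $(p,v)\to(p^*,0)$. Then $n_c\ge(2r+1)d$.
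\end{Proposition}

\begin{Proof}
Fix such a $d_i$ and such a solution. By the Arzel\`a--Ascoli theorem, a subsequence of $\zeta(2\pi k+\cdot)$, $k=1,2,\dots$, converges uniformly on $[0,2\pi]$ to a solution $\bar\zeta$ of $\dot{\bar\zeta}=G(\bar\zeta,p^*,0)$. Passing to the limit in the integrated form of \eqref{plant} gives $H(\bar\zeta(t),p^*,0)=-d_i(t)$ on $[0,2\pi]$.

Fix $2r+1$ distinct times in $[0,2\pi)$. The map from $\bar\zeta(0)$ to the values of $H(\bar\zeta,p^*,0)$ at these times is locally Lipschitz on an open subset of $\RR^{n_c}$. By trigonometric interpolation, its image is $\RR^{(2r+1)d}$. Locally Lipschitz maps do not increase Hausdorff dimension, so $n_c\ge(2r+1)d$.
\end{Proof}

\subsection{One-way sensing and collisions}

The next condition includes all undirected graphs and all directed acyclic graphs.

\begin{Theorem}\label{th3}
Theorems~\ref{th1} and~\ref{th2} remain true for a directed sensing graph in which every edge on a directed cycle of followers is bidirectional.
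\end{Theorem}

\begin{Proof}
Order the strongly connected components $\mathcal C_1,\mathcal C_2,\dots$ of the follower graph so that each senses only itself, earlier components and leaders. Then $B_{ff}$ is block triangular with nonsingular diagonal blocks, and the first $l$ components form a closed system. We prove by induction on $l$ that this system satisfies the conclusions and that its position and velocity errors are square integrable.

Write its error as $x=\mathrm{col}(x^a,x^b)$, where $x^b$ belongs to $\mathcal C_l$ and $x^a$ to the earlier components. For $l=1$, $x^a$ is absent. The earlier part of any solution extends to a maximal solution of the earlier system. So $\omega=|\dot x^a+x^a|$ is bounded and square integrable on $[0,T)$. Define $\varrho$ by \eqref{rho} with this $x$. Let $y$, $z$, $F$, $S$ and the sum in $V$ refer to $\mathcal C_l$ only, and take
\[
\Phi(x)=\tfrac12|x^a|^2+\textstyle\sum\phi_{ij},
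\]
summed over the unordered pairs with $i\in\mathcal C_l$ and $j\in\NN_i$.

The form $|x^a|^2+\sum|\Proj_{ij}x_{ij}|^2$ is positive definite. Indeed, if it vanishes, then $x^a=0$ and $x^b$ lies in the kernel of the $l$th diagonal block of $B_{ff}$. The edges inside $\mathcal C_l$ are bidirectional, so adding the subgradients of the terms of $\Phi$ gives a vector of the form $\mathrm{col}(y^a,y)$. The proof of Lemma~\ref{lem1} applies with this vector in place of $y$. Step~1 of Lemma~\ref{lem3} now reads
\begin{align*}
\dot V&=(y^a)^T\dot x^a-y^Tx^b-y^TF\\
&\le-\mu h(|x|)+L\omega|x|-y^TF.
\end{align*}
Hence \eqref{e1} holds with $|z|+\omega$ in place of $|z|$, and so does \eqref{zS}. Steps~2 and~3 use no other property of $|z|$, and Step~4 is unchanged. Thus Lemma~\ref{lem3} holds for $\mathcal C_l$. The proofs of Lemma~\ref{lem4} and of Theorems~\ref{th1} and~\ref{th2} then apply as written.

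Finally, $x\to0$ and $h(|x|)$ is integrable. So $x$ and $\varrho$ are square integrable, and $\varrho\to0$. For $i\in\mathcal C_l$, use \eqref{main} at time $t$ with $\theta=\hat\theta_i(t)$. By \eqref{maj}, \eqref{delta} and Lemma~\ref{lem4},
\[
|\dot x_i(t)+x_i(t)|\le C(\varrho(t)+\varrho(t+1))
\]
for large $t$. So $\dot x^b$ is square integrable, which completes the induction.
\end{Proof}

The theorems do not require the absence of collisions. For constant orders, collisions are moreover exceptional. The proof is a volume argument in the manner of \cite{Aiz}.

\begin{Proposition}\label{pr2}
In the setting of Theorem~\ref{th1}, for Lebesgue-almost every joint initial state of the followers and their controllers, no follower ever coincides with another agent. The solution is then unique and classical.
\end{Proposition}

\begin{Proof}
Let $X$ collect $x$, $\dot x$ and the controller states. Away from collisions the vector field is smooth. Its divergence contains no derivative of $y$, because $y$ depends only on $x$ and does not enter the equation for $x$. So the divergence is bounded on bounded sets.

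For an integer $K\ge1$, let $A_K$ be the set of initial states whose first collision occurs at a time $t_c\in[1/K,K]$, with $|X|\le K$ on $[0,t_c]$. This is a Borel set, since $t_c$ is lower semicontinuous in the initial state. Let $N_\varepsilon(t)$ be the set of states with $|X|\le K$ for which some follower is within $\varepsilon$ of another agent at time $t$. With constants depending on $K$ but not on the solution, $\mathrm{vol}\,N_\varepsilon(t)\le C\varepsilon^d$.

Along solutions from $A_K$, relative speeds are uniformly bounded up to $t_c$. For small $\varepsilon$, each of them therefore spends a time at least $\varepsilon/C$ in $N_\varepsilon(t)$ before $t_c$. Before $t_c$ the flow is injective, and by Liouville's formula its Jacobian determinant is at least $1/C$. Fubini's theorem gives
\[
\varepsilon\,\mathrm{vol}\,A_K\le C\int_0^K\mathrm{vol}\,N_\varepsilon(t)\,dt\le C\varepsilon^d.
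\]
Since $d\ge2$, $A_K$ is a null set. Every initial state that leads to a collision lies in some $A_K$ or in the null set of states that are already in collision.
\end{Proof}

\section{Conclusion}\label{sec4}

For localizable formations of double integrators, trigonometric-polynomial disturbances can be rejected globally without velocity measurements, communication, or knowledge of the masses, the network or the number of frequencies. This holds on undirected graphs and on directed graphs whose cycles are bidirectional. Projected relative positions suffice, and so do bearings if the target only translates. The convergence is asymptotic, as in \cite[Theorem~2]{CH}. We have not established an exponential rate, a safety distance between agents, or robustness to measurement noise, under which the gains and orders may drift.

\begin{thebibliography}{99}

\bibitem{CH} H.~Cheng and J.~Huang, ``Bearing-based formation with disturbance rejection,'' arXiv:2308.15260, 2023.

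\bibitem{ZZ16} S.~Zhao and D.~Zelazo, ``Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions,'' \emph{Automatica}, vol.~69, 2016.

\bibitem{ZZ17} S.~Zhao and D.~Zelazo, ``Translational and scaling formation maneuver control via a bearing-based approach,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, no.~3, 2017.

\bibitem{Trinh21} M.~H. Trinh \emph{et al.}, ``Robust tracking control of bearing-constrained leader-follower formation,'' \emph{Automatica}, vol.~131, 2021.

\bibitem{ZLD} S.~Zhao, Z.~Li, and Z.~Ding, ``Bearing-only formation tracking control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, 2019.

\bibitem{VS23} ``Bearing-constrained leader-follower formation of single-integrators with disturbance rejection: Adaptive variable-structure approaches,'' arXiv:2305.19353, 2023.

\bibitem{Trinh26} M.~H. Trinh, C.~V. Nguyen, Q.~V. Tran, and T.~V. Pham, ``Adaptive stabilization of a leaderless bearing-constrained formation with disturbances,'' arXiv:2609.06355, 2026.

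\bibitem{Song} Z.~Song, L.~Liu, and G.~Feng, ``Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication,'' arXiv:2609.29049, 2026.

\bibitem{Margin} ``Singular configuration analysis and rigidity margin acquisition for bearing-only formation tracking,'' arXiv:2612.07041, 2026.

\bibitem{IMP} A.~Isidori, L.~Marconi, and L.~Praly, ``A design solution to the problem of adaptive output regulation for nonlinear minimum-phase systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{HH} C.~He and J.~Huang, ``A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances,'' arXiv:2601.09471, 2026.

\bibitem{LW} B.~Li and G.~Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.

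\bibitem{Nik} V.~O. Nikiforov, ``Adaptive non-linear tracking with complete compensation of unknown disturbances,'' \emph{Eur. J. Control}, vol.~4, 1998.

\bibitem{SIM} A.~Serrani, A.~Isidori, and L.~Marconi, ``Semiglobal nonlinear output regulation with adaptive internal model,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.

\bibitem{NV} K.~S. Narendra and L.~S. Valavani, ``Stable adaptive controller design: Direct control,'' \emph{IEEE Trans. Autom. Control}, vol.~23, 1978.

\bibitem{Ilch} A.~Ilchmann, \emph{Non-Identifier-Based High-Gain Adaptive Control}. Springer, 1993.

\bibitem{Mar} B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, 1985.

\bibitem{Chen} F.~Chen, ``Order-adaptive distributed integral control,'' arXiv:2609.00688, 2026.

\bibitem{Fil} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

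\bibitem{BI} C.~I. Byrnes and A.~Isidori, ``Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.

\bibitem{Aiz} M.~Aizenman, ``A sufficient condition for the avoidance of sets by measure preserving flows in $\RR^n$,'' \emph{Duke Math. J.}, vol.~45, 1978.

\end{thebibliography}

\end{document}
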